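# Robustness accelerates learning: minimax rates for $s$-rectangular and twice regularized MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Markov decision processes (MDPs) are usually learned from samples of a nominal model. Existing guarantees have the same order as in standard reinforcement learning: $\varepsilon^{-2}$ samples for an $\varepsilon$-optimal policy, and $\sqrt K$ regret over $K$ episodes. We show that $s$-rectangular robust MDPs can be learned polynomially faster, with no added regularizer and no gap between action values. We treat $\ell_p$ balls of any radius, $1<p<\infty$, provided that the adversary's budget is binding. Up to logarithms, the minimax suboptimality is $N^{-\min(p,2)/2}$ with a generative model and $n^{-p/(p+1)}$ under single-policy coverage, and the minimax regret is $K^{1/(p+1)}$. Kullback–Leibler and $\chi^2$ balls behave like $p=2$, so their sample complexity is $\varepsilon^{-1}$ and their regret is $K^{1/3}$. The acceleration disappears for $(s,a)$-rectangular sets, for value estimation, and when the budget condition is dropped. For twice regularized MDPs (R² MDPs) that condition is unnecessary, and we determine the high-accuracy sample complexity in all parameters, up to one logarithm.

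## 1 Introduction

A robust MDP scores a policy by its return under the least favorable model in an uncertainty set [6, 14]. When the center of this set is known only through samples, a basic question is how fast a good policy can be learned. For $s$-rectangular sets, where the actions at a state share one perturbation budget [19], successive works have improved the dependence on the horizon and on the numbers of states and actions [20, 2, 3, 10]. Their sample complexities all scale as $\varepsilon^{-2}$, as in standard MDPs [1], and this dependence is generally regarded as optimal.

Derman, Geist and Mannor [4] showed that Euclidean uncertainty, of radius $\alpha$ on rewards and $\beta$ on transitions, acts on the Bellman operator as the regularizer
$$\|\pi_s\|_2\,(\alpha+\gamma\beta\|v\|_2).$$
They used this identity to make planning cheaper, and left its sample complexity open. The identity suggests a statistical benefit as well. The penalty is strongly convex on the simplex, and it is present even when $\alpha=0$. Strongly convex policy regularizers are known to speed up learning [18, 21, 11], so transition uncertainty alone might do the same.

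Several obstacles stand in the way. The regularizer is unknown to the learner, because it depends on the value function, and its strength can be arbitrarily small. For divergence balls, or once a norm ball meets the boundary of the simplex, it also depends on the unknown kernel and has no closed form. Finally, unlike entropy, it gives zero probability to some actions, which affects exploration and coverage.

We address these obstacles by studying how the adversary's reply to one action varies with the weight on that action. The resulting rates are in Table 1.

| | Generative model: loss | Offline data: loss | Online: regret |
|---|---|---|---|
| Earlier bounds for robust MDPs | $N^{-1/2}$ | $n^{-1/2}$ | $K^{1/2}$ |
| $\ell_p$ balls, $1<p\le2$ | $N^{-p/2}$ | $n^{-p/(p+1)}$ | $K^{1/(p+1)}$ |
| $\ell_p$ balls, $2\le p<\infty$ | $N^{-1}$ | $n^{-p/(p+1)}$ | $K^{1/(p+1)}$ |
| KL and $\chi^2$ balls | $N^{-1}$ | $n^{-2/3}$ | $K^{1/3}$ |

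*Table 1: The last three rows are minimax rates for $s$-rectangular sets under Asm. 3.1, up to logarithms.*

Our contributions are as follows. (i) We prove that the loss of a policy computed from an inexact robust MDP is superlinear in the model error. (ii) We deduce the rates of Table 1, prove that every exponent is optimal, and show that the fast rates can fail without the shared budget or without Asm. 3.1. (iii) For R² MDPs we remove that assumption and give upper and lower bounds that match in all parameters.

**Notations.** We write $\operatorname{sp}(v)=\max v-\min v$ and $t_+=\max(t,0)$. The conjugate exponent of $p$ is $q=p/(p-1)$. Inequalities between vectors are entrywise.

## 2 Preliminaries

This section recalls robust MDPs, defines the uncertainty sets, and describes three ways of collecting data.

**Robust MDPs.** There are $S$ states, each with at least one and at most $A$ actions. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. The rewards $r(s,a)\in[0,1]$ are known. The nominal kernel $P$, with rows $P_{sa}$, is unknown. Given a discrepancy $D$ and a budget $B>0$, let $\mathcal U_s$ be the set of families of distributions $(Q_a)_a$ with $\sum_aD(Q_a,P_{sa})\le B$. The robust Bellman operators are
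$$[T^\pi v](s)=\min_{Q\in\mathcal U_s}\sum_a\pi_s(a)\big(r(s,a)+\gamma\langle Q_a,v\rangle\big),\qquad Tv=\max_\pi T^\pi v .$$
They are monotone $\gamma$-contractions in the supremum norm. Their fixed points $v^\pi$ and $v^*$ are the robust values, and a policy is optimal exactly when it is greedy for $v^*$ [19]. The *loss* of $\pi$ satisfies
$$L(\pi):=\|v^*-v^\pi\|_\infty\le H\,\|v^*-T^\pi v^*\|_\infty. \tag{1}$$

**Uncertainty sets.** We consider the $\ell_p$ discrepancy with $1<p<\infty$, the $\chi^2$ divergence, and the Kullback–Leibler (KL) divergence:
$$D(Q,P)=\frac1p\|Q-P\|_p^p,\qquad D(Q,P)=\sum_i\frac{(Q_i-P_i)^2}{2P_i},\qquad D(Q,P)=\sum_iQ_i\ln\frac{Q_i}{P_i}.$$
For the two divergences we set $p=2$. A state is *admissible* for a row if the adversary may put mass on it. All states are admissible for $\ell_p$. For the divergences, only the support of the row is.

We fix $\nu\in(0,1]$ as follows. For $\ell_p$, we require $\nu\le1/S$. For the divergences, $\nu$ is a lower bound on the nonzero entries of $P$, as in [10]. In both cases a row has at most $1/\nu$ admissible states.

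**Learning protocols.**

- *Generative model.* The learner receives $N$ independent draws from every $P_{sa}$ and outputs a policy.
- *Offline data.* It receives $N(s,a)$ independent draws from $P_{sa}$ and outputs a policy. The counts are fixed and satisfy $N(s,a)\ge n\,\pi^*_s(a)$ for some optimal policy $\pi^*$.
- *Online interaction.* In episode $k\le K$ it selects a stationary policy $\pi_k$. It observes a nominal trajectory that starts from $\mu_0$ and stops with probability $1-\gamma$ after each transition. The regret is $\mathrm{Reg}_K=\sum_k\langle\mu_0,v^*-v^{\pi_k}\rangle$.

As in [4], we assume $\mu_{\min}:=\min_s\mu_0(s)>0$. Online robust learning is impossible without some additional assumption [13].

## 3 Curvature of robust updates

This section shows that a shared budget makes the loss superlinear in the model error. We need the following condition.

**Assumption 3.1 (Binding budget).** There is $w\in(0,1]$ such that, at every state $s$ with more than one action and for every action $a$,
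$$v^*(s)\ \ge\ r(s,a)+\gamma\min\{v^*(s'):s'\text{ admissible for }P_{sa}\}+w .$$

With $w=0$ the inequality always holds. The assumption says that an adversary with an unlimited budget for one step would do strictly more harm. It allows ties and near-ties between actions.

For example, suppose that there is an absorbing failure state with one action and zero reward. Suppose that every other pair has reward at least $r_0>0$ and nominal failure probability in $(0,1/4]$. Take an $\ell_p$ radius of at most $1/2$, or a divergence budget of at most $1/2$. The adversary then cannot raise the failure probability above $3/4$, so the assumption holds with $w=\gamma r_0/4$.

In Secs. 3–4, $C$ denotes a quantity bounded by $\big(AH(1+1/B)/(w\nu)\big)^{c_p}$, where $c_p$ depends only on $p$. Its value may change between occurrences.

**Response curves.** For a distribution $P$, a vector $V$ and a weight $y\ge0$, define
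$$M(y;P,V)=\min_Q\{y\langle Q,V\rangle+D(Q,P)\},\qquad F(y;P,V)=\langle Q(y),V\rangle ,$$
where $Q(y)$ is the unique minimizing distribution. Let $m(P,V)$ be the least value of $V$ on an admissible state.

The next proposition gives the regularized form of the robust update and bounds the cost of a non-greedy policy. It holds for any kernel and any real rewards (see proof in Appx. A.2).

**Proposition 3.1.** *Fix $s$ and $v$. Write $V=\gamma v$, $u=[Tv](s)$, $r_a=r(s,a)$ and $f_a(y)=r_a+F(y;P_{sa},V)$.*

*(i) For every $\pi$,*
$$[T^\pi v](s)=\sup_{\lambda>0}\Big\{\sum_a\big[\pi_s(a)r_a+\lambda M(\pi_s(a)/\lambda;P_{sa},V)\big]-\lambda B\Big\}.$$

*(ii) Let $\pi_s$ be greedy. Every action in its support satisfies $u\le r_a+\max V$. If one of these actions satisfies $u>r_a+m(P_{sa},V)$, then $\pi_s=y/\|y\|_1$ for some $y\ge0$ with*
$$\|y\|_1\ge B/\operatorname{sp}(V),\qquad f_a(y_a)\le u\ \text{ for all }a,\qquad f_a(y_a)=u\ \text{ if }y_a>0 .$$

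*(iii) For this $y$, every nonzero $y'\ge0$, and $\pi'_s=y'/\|y'\|_1$,*
$$u-[T^{\pi'}v](s)\le\frac1{\|y'\|_1}\sum_a(y'_a-y_a)\big(u-f_a(y'_a)\big).$$

Each term in (iii) is a product of two errors. A binding budget makes the response curve steep, so that the second error controls the first (see proof in Appx. A.3).

**Proposition 3.2 (Curvature).** *Let $F=F(\cdot\,;P_{sa},V)$ with $\operatorname{sp}(V)\le H$. Suppose that $0\le y<y'$, that $F(y')\ge m(P_{sa},V)+w/2$, and that $F(y)-F(y')\le d$. Then*
$$(y'-y)\,d\ \le\ C\min\big\{d^{\min(p,2)},\ (y'd^2)^{p/(p+1)}\big\}.$$

**Inexact models.** Let $\hat P$ be another kernel. We call $e$ an *error bound* for $\hat P$ if, at each pair, either $e(s,a)=H$, or
$$\operatorname{supp}\hat P_{sa}\subseteq\operatorname{supp}P_{sa}\quad\text{and}\quad \frac H\nu\|\hat P_{sa}-P_{sa}\|_1\le e(s,a)<H .$$
Set $I(\pi)=\max_s\sum_a\pi_s(a)e(s,a)^2$. The following deterministic result underlies all the upper bounds in Table 1 (see proof in Appx. A.4).

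**Theorem 3.1 (Superlinear perturbation bound).** *Suppose that Asm. 3.1 holds and that $e$ is an error bound for $\hat P$. For $\sigma\in\{0,+1,-1\}$, let $\hat\pi$ be optimal for the robust MDP with nominal kernel $\hat P$ and reward $r+\sigma e$. Then*
$$L(\hat\pi)\le\begin{cases}C\,\|e\|_\infty^{\min(p,2)}&\text{if }\sigma=0,\\ C\,I(\hat\pi)^{p/(p+1)}&\text{if }\sigma=+1,\\ C\,I(\pi^*)^{p/(p+1)}&\text{if }\sigma=-1,\end{cases}$$
*where $\pi^*$ is any optimal policy of the true robust MDP.*

## 4 General robust MDPs

We now turn Thm. 3.1 into learning guarantees. One procedure serves all three protocols. Given $\delta\in(0,1)$, let $\ell=\ln(4SA/\delta)$.

> **Algorithm 1: Robust planning from counts**
>
> 1. Form the empirical kernel $\hat P$. Rows with no samples are arbitrary.
> 2. Set $e(s,a)=H\min\{1,\sqrt{2\ell/(\nu^3N(s,a))}\}$.
> 3. Return an optimal robust policy for the kernel $\hat P$ and the reward $r+\sigma e$.

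The algorithm does not use $w$. With $\sigma=0$ it is the usual plug-in method and does not use $\nu$ either. Online, we run it before each episode on the first transitions of the earlier episodes, with $\delta=1/K^2$ and $K\ge2$. The next result is proved in Appx. B.1.

**Theorem 4.1 (Upper bounds).** *Suppose that Asm. 3.1 holds.*

*(i) With a generative model and $\sigma=0$, with probability at least $1-\delta$,*
$$L(\hat\pi)\le C(\ell/N)^{\min(p,2)/2}.$$

*(ii) With offline data and $\sigma=-1$, with probability at least $1-\delta$,*
$$L(\hat\pi)\le C(\ell/n)^{p/(p+1)}.$$

*(iii) With online interaction and $\sigma=+1$,*
$$\mathbb E[\mathrm{Reg}_K]\le C\,(S\ell^2/\mu_{\min})^{p/(p+1)}K^{1/(p+1)}.$$

For KL and $\chi^2$ balls, $C$ does not depend on $S$. A total of $CS\ell/\varepsilon$ samples therefore gives an $\varepsilon$-optimal policy. None of the exponents can be improved, at any radius (see proof in Appx. B.2).

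**Theorem 4.2 (Lower bounds).** *Fix $D$, $B$ and $\gamma$. There are $A$ and $c>0$ with the following property. Consider the two-state instances with at most $A$ actions, uniform $\mu_0$ and $\nu=1/4$ that satisfy Asm. 3.1 with $w=\gamma/3$. For all large $N$, $n$ and $K$, every learner has an instance in this class on which, respectively:*

*(i) $L(\hat\pi)\ge cN^{-\min(p,2)/2}$ with probability at least $1/4$;*

*(ii) $L(\hat\pi)\ge cn^{-p/(p+1)}$ with probability at least $1/4$, for some counts that satisfy the coverage condition;*

*(iii) $\mathbb E[\mathrm{Reg}_K]\ge cK^{1/(p+1)}$.*

The exponents have a simple reading. An action whose nominal value exceeds $v^*(s)$ by a small $\Delta$ receives probability of order $\Delta^{p-1}$, and ignoring it costs $\Delta^p$. Detecting it takes $\Delta^{-2}$ samples. A generative model supplies $N$ of them, whereas near-optimal play supplies only $K\Delta^{p-1}$. For $p>2$, the generative rate is limited instead by actions of constant probability, on which the loss is quadratic.

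The next result marks the limits of the acceleration (see proof in Appx. B.3).

**Proposition 4.1.** *Fix a sufficiently small positive radius. In each of the following cases, the minimax loss with a generative model is $\Omega(N^{-1/2})$ and the minimax regret is $\Omega(\sqrt K)$:*

*(i) the sets are $(s,a)$-rectangular, with a separate budget for each action, and Asm. 3.1 holds;*

*(ii) the sets are $s$-rectangular $\ell_1$ or $\ell_\infty$ balls, and Asm. 3.1 holds;*

*(iii) the sets are those of Sec. 2, and Asm. 3.1 is dropped.*

*Moreover, on the class of Thm. 4.2, estimating $v^*$ has minimax error $\Omega(N^{-1/2})$.*

Thus, for $p\ge2$, finding a good robust policy takes quadratically fewer samples than estimating the optimal value.

## 5 R² MDPs

We return to the model of [4]. At each state, the rewards range over a Euclidean ball of radius $\alpha\in[0,1]$ and the transitions over one of radius $\beta$, with $\alpha+\beta>0$. Following [8], perturbed rows must sum to one.

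We assume that every entry of $P$ is at least $\beta$. This is exactly the second bound in Asm. 5.1 of [4], because a nonnegative bilinear form is minimized over nonnegative unit vectors at a pair of basis vectors. The first bound there is not needed. The transition ball then consists of valid kernels, and
$$[T^\pi v](s)=\sum_a\pi_s(a)\big(r(s,a)+\gamma\langle P_{sa},v\rangle\big)-\big(\alpha+\gamma\beta\kappa(v)\big)\|\pi_s\|_2, \tag{2}$$
where $\kappa(v)=\min_{c\in\mathbb R}\|v-c\mathbf 1\|_2$.

The *empirical R² policy* is obtained by substituting $\hat P$ in (2), finding the fixed point of the optimality operator, and acting greedily. Let $h=1/(1-\gamma+S\beta)$. The following theorem does not require Asm. 3.1 (see proof in Appx. C).

**Theorem 5.1 (Sample complexity of R² MDPs).** *Let $S\ge4$. There are absolute constants $c_1,c_2>0$ and a threshold $N_0$, polynomial in $S$, $A$, $h$ and $1/(\alpha+\beta h)$, such that the following holds with a generative model.*

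*(i) If $N\ge N_0\ell$, then with probability at least $1-\delta$ the empirical R² policy is well defined and*
$$L(\hat\pi)\le c_1\frac{AHh^3\,\ell}{(\alpha+\beta h)N}.$$

*(ii) If $A\ge3$, $\alpha\le1/4$, $h\ge10$ and $N\ge N_0$, then every learner has an R² MDP on which, with probability at least $1/4$,*
$$L(\hat\pi)\ge c_2\frac{AHh^3}{(\alpha+\beta h)N}.$$

When $\alpha=0$, the regularization strength $\gamma\beta\kappa(v^*)$ has no positive lower bound. The rate is nevertheless uniform, because the sampling noise also scales with the dispersion of $v^*$. Value regularization weakens only when there is less noise to absorb.

## 6 Related Work

Yang, Zhang and Zhang [20] gave the first sample complexity bounds for $s$-rectangular sets. Clavier et al. [2, 3] sharpened them for norm balls, and Li, Wang and Si [10] for divergences. The last work needs $\tilde O(SAH^4/(\nu\varepsilon^2))$ samples. For $(s,a)$-rectangular sets, square-root rates are known with a generative model [17], offline [16] and online [13]. These results do not use Asm. 3.1, and Prop. 4.1 shows that their exponent is correct in that generality. To our knowledge, no faster minimax rate was known for $s$-rectangular MDPs without an added regularizer.

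Fast rates for an explicit entropy or KL penalty appear in [18, 21, 11], and [12] proves a second-order performance difference lemma for regularized MDPs. We take from this literature the principle that curvature makes the loss second order. There the regularizer is known and its strength is fixed. Here it must be estimated with the model, and its sparse policies lead to different exponents.

Kumar et al. [8] showed that, for $\ell_p$ balls inside the simplex, the optimal policy is proportional to the $(p-1)$-th power of the positive advantage. Ho, Petrik and Wiesemann [5] decompose $s$-rectangular updates across actions for computational purposes. Parts (i) and (ii) of Prop. 3.1 are Lagrangian facts of the same kind. We also use optimism [7], pessimism [15] and the total variance argument of [1]. Our use of Hölder's inequality in the regret bound parallels the generalized information ratio of [9].

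## 7 Conclusion and future work

The regularizer hidden in an $s$-rectangular uncertainty set changes the rate at which policies can be learned. We determined this rate for $\ell_p$, KL and $\chi^2$ balls under three protocols, and obtained the full parameter dependence for R² MDPs at high accuracy.

For general balls, only the exponents are shown to be optimal. The polynomial factor $C$ is not optimized, so earlier bounds can be better at small sample sizes. Finding the best dependence on $w$, $B$ and $H$ remains open, as does an extension to function approximation.

# Appendix

## A Curvature of robust updates

### A.1 Response curves

Set $Y=4/(\nu w)$. For $y>0$, the optimality conditions give $Q_i(y)=\Gamma(P_i,y(\omega-V_i))$, where
$$\Gamma(c,t)=\big(c+\operatorname{sgn}(t)|t|^{q-1}\big)_+,\qquad \Gamma(c,t)=c(1+t)_+,\qquad \Gamma(c,t)=ce^t \tag{3}$$
for $\ell_p$, $\chi^2$ and KL respectively. Here $\omega$ is the unique number for which the entries sum to one. Since $\Gamma$ is nondecreasing in $t$ and $\Gamma(c,0)=c$, the number $\omega$ lies in $[m(P,V),\max V]$.

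**Lemma A.1.** *For any distribution $P$, the following hold.*

*(a) $M(0)=0$, $M'=F$, the function $F$ is nonincreasing, and $D(Q(y),P)\le y\operatorname{sp}(V)$.*

*(b) $y\,(F(y)-m(P,V))\le2/\nu$. For the divergences, this assumes that the nonzero entries of $P$ are at least $\nu/2$.*

*(c) If $P$ is a nominal row and $\operatorname{supp}\hat P\subseteq\operatorname{supp}P$, then $|F(y;\hat P,V)-F(y;P,V)|\le\operatorname{sp}(V)\|\hat P-P\|_1/\nu$.*

*(d) If $y\le Y$ and $V,V'$ have span at most $2H^2$, then $|F(y;P,V)-F(y;P,V')|\le C\|V-V'\|_\infty$.*

*Proof.* (a) The function $M$ is a minimum of affine functions with a unique minimizer. It is therefore concave, with derivative $F$ by Danskin's theorem. Comparing $Q(y)$ with $P$ gives the last claim.

(b) Compare $Q(y)$ with the point mass at an admissible minimizer of $V$. Its discrepancy is at most $2/\nu$.

Parts (c) and (d) are immediate for $y=0$, so let $y>0$.

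(c) Let $Q$ and $\hat Q$ be the two minimizers, and let $\omega$ be the normalizer of $Q$. Put $\tilde Q_i=\Gamma(\hat P_i,y(\omega-V_i))$. Then $\|\tilde Q-Q\|_1\le\|\hat P-P\|_1/\nu$. For $\ell_p$, this holds because $\Gamma$ is 1-Lipschitz in $c$. For the divergences, it holds because $\tilde Q_i=Q_i\hat P_i/P_i$ on the support.

Changing $\omega$ moves all entries in one direction, so
$$\|\hat Q-\tilde Q\|_1=\Big|1-\sum_i\tilde Q_i\Big|\le\|\tilde Q-Q\|_1 .$$
Conclude with $|\langle\hat Q-Q,V\rangle|\le\frac12\operatorname{sp}(V)\|\hat Q-Q\|_1$.

(d) Let $\epsilon=\|V-V'\|_\infty$. Monotonicity gives $|\omega-\omega'|\le\epsilon$, so each $t_i=\omega-V_i$ moves by at most $2\epsilon$. For $\chi^2$, this gives $\|Q-Q'\|_1\le2y\epsilon$. For KL, it gives $Q'\ge e^{-2y\epsilon}Q$ and hence $\|Q-Q'\|_1\le4y\epsilon$. Both bounds imply the claim.

For $\ell_p$, write $F=\omega-\sum_it_i\Gamma(P_i,yt_i)$. The map $t\mapsto t\,\Gamma(P_i,yt)$ is continuous and equals either $0$ or $tP_i+y^{q-1}|t|^q$. On $|t|\le2H^2$ its Lipschitz constant is at most $1+q(2YH^2)^{q-1}$. Sum over the $S\le1/\nu$ states. ∎

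### A.2 Proof of Proposition 3.1

(i) The discrepancy is convex and continuous on the distributions over admissible states. The choice $Q_a=P_{sa}$ satisfies the budget constraint strictly. Lagrangian duality gives the formula with a maximum over $\lambda\ge0$. The dual function is continuous at $0$, so a supremum over $\lambda>0$ has the same value.

(ii) By the minimax theorem, there is $Q^\circ\in\mathcal U_s$ such that $(\pi_s,Q^\circ)$ is a saddle point. Thus $r_a+\langle Q^\circ_a,V\rangle\le u$, with equality on the support of $\pi_s$. This proves the first claim.

Let $\lambda\ge0$ be a multiplier for the budget constraint. If $\lambda=0$, then $\langle Q^\circ_a,V\rangle=m(P_{sa},V)$ on the whole support, contrary to the hypothesis. So $\lambda>0$. With $y=\pi_s/\lambda$ we get
$$Q^\circ_a=Q_a(y_a),\qquad\sum_aD(Q^\circ_a,P_{sa})=B .$$
Lemma A.1(a) then gives $B\le\|y\|_1\operatorname{sp}(V)$.

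(iii) Let $G_a(t)=t(r_a-u)+M(t;P_{sa},V)$. This function is concave, with derivative $f_a-u$. By (ii), $G_a(y_a)=D(Q^\circ_a,P_{sa})$, so $\sum_aG_a(y_a)=B$. Take $\lambda=1/\|y'\|_1$ in (i):
$$\|y'\|_1\big(u-[T^{\pi'}v](s)\big)\le\sum_a\big(G_a(y_a)-G_a(y'_a)\big)\le\sum_a(y_a-y'_a)\big(f_a(y'_a)-u\big).\qquad∎$$

### A.3 Proof of Proposition 3.2

Write $P=P_{sa}$ and $m=m(P,V)$. Let $j$ be admissible with $V_j=m$. We first prove
$$y'-y\le\begin{cases}Cd^{\,p-1}&\text{if }p\le2,\\ C\,(y')^{(p-2)/(p-1)}\,d&\text{if }p\ge2.\end{cases} \tag{4}$$

For KL and $t\le y'$, we have $Q_j(t)\ge P_j\ge\nu$. Hence
$$-F'(t)=\operatorname{Var}_{Q(t)}(V)\ge\nu\,(F(t)-m)^2\ge\nu w^2/4 .$$
Integrating gives (4).

For $\ell_p$ and $\chi^2$, let $Q=Q(y)$ and $Q'=Q(y')$. Let $g$ and $g'$ be the gradients of $D(\cdot,P)$ at these points. Thus $g_k=\operatorname{sgn}(Q_k-P_k)|Q_k-P_k|^{p-1}$ or $g_k=Q_k/P_k-1$, respectively. Adding the optimality conditions $\langle yV+g,Q'-Q\rangle\ge0$ and $\langle y'V+g',Q-Q'\rangle\ge0$ gives
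$$\sum_k|g'_k-g_k|\,|Q'_k-Q_k|\le(y'-y)\,d. \tag{5}$$

Since $F(y')\ge m+w/2$, some state $i$ has $Q'_i>0$ and $V_i\ge m+w/2$. Moving mass from $i$ to $j$ cannot improve $Q'$, so
$$y'(V_i-V_j)\le g'_j-g'_i .$$

If $y>0$, the normalizer of $Q$ satisfies $\omega>m$. Otherwise (3) gives $Q\le P$, hence $Q=P$. This forces $P$ to be supported on $\{V=m\}$, which contradicts $F(y)\ge F(y')>m$. Therefore $Q_j>0$, and moving mass from $j$ to $i$ gives
$$y(V_i-V_j)\ge g_j-g_i .$$
This also holds for $y=0$, where $g=0$.

Subtracting the last two displays, some $k\in\{i,j\}$ satisfies $|g'_k-g_k|\ge(y'-y)w/4$. By (5), $|Q'_k-Q_k|\le4d/w$. It remains to bound $|g'_k-g_k|$ from above.

- For $\chi^2$, it is at most $|Q'_k-Q_k|/\nu$.
- For $\ell_p$ with $p\le2$, it is at most $2|Q'_k-Q_k|^{p-1}$.
- For $\ell_p$ with $p\ge2$, formula (3) places both $Q_k$ and $Q'_k$ within $(y'H)^{1/(p-1)}$ of $P_k$. So it is at most $(p-1)(y'H)^{(p-2)/(p-1)}|Q'_k-Q_k|$.

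This proves (4). Lemma A.1(b) gives $y'\le Y$, and the first bound of the proposition follows.

For the second bound, take a weighted geometric mean of (4) and $y'-y\le y'$. For $p\le2$ and $p\ge2$ respectively, $(y'-y)d$ is at most
$$(y'd)^{\frac p{p+1}}(Cd^p)^{\frac1{p+1}}\qquad\text{and}\qquad(y'd)^{\frac2{p+1}}\Big(C(y')^{\frac{p-2}{p-1}}d^2\Big)^{\frac{p-1}{p+1}} .$$
Both are at most $C(y'd^2)^{p/(p+1)}$. ∎

### A.4 Proof of Theorem 3.1

Hats refer to the model $(\hat P,r+\sigma e)$. Its optimal value satisfies $\operatorname{sp}(\hat v)\le H(1+H)\le2H^2$. Let $\eta$ be $\|e\|_\infty$, $\sqrt{I(\hat\pi)}$ or $\sqrt{I(\pi^*)}$ for $\sigma=0,+1,-1$ respectively. Since $L\le H$, we may assume
$$(4H+\sqrt A)\,\eta\le w/2 .$$

*Step 1: the values are close.* We have $|F(y;\hat P_{sa},\gamma v^*)-F(y;P_{sa},\gamma v^*)|\le e(s,a)$ for all $y$. This is Lemma A.1(c) if $e(s,a)<H$, and is trivial otherwise. Integrating in $y$ and using Prop. 3.1(i), every $\pi$ satisfies
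$$\big|[\hat T^\pi v^*-T^\pi v^*](s)-\sigma\langle\pi_s,e(s,\cdot)\rangle\big|\le\langle\pi_s,e(s,\cdot)\rangle\le\sqrt{I(\pi)} .$$

- If $\sigma=0$, then $\|\hat Tv^*-v^*\|_\infty\le\eta$.
- If $\sigma=+1$, then $\hat Tv^*\ge v^*$ and $\hat T^{\hat\pi}v^*\le v^*+2\eta$.
- If $\sigma=-1$, then $v^*-2\eta\le\hat T^{\pi^*}v^*\le\hat Tv^*\le v^*$.

Iterating the operators gives $\|\hat v-v^*\|_\infty\le2H\eta$ in all cases. It also gives $\hat v\le v^*$ when $\sigma=-1$.

*Step 2: the weights are bounded.* At a state with one action, $[T^{\hat\pi}v^*](s)=v^*(s)$. Fix any other state $s$ and drop it from the notation. Let $u=v^*(s)$ and $\hat u=\hat v(s)$. By Asm. 3.1, Prop. 3.1(ii) and Lemma A.1(b), we have $\pi^*=y/\|y\|_1$ with all $y_a\le Y$.

Let $b$ be a most likely action under $\hat\pi$. We claim that $e_b<H$. If $\sigma\ge0$, then $e_b\le\sqrt A\,\eta<H$. If $\sigma=-1$, the first claim of Prop. 3.1(ii) gives
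$$r_b<u-2H\eta\le\hat u\le r_b-e_b+\gamma H ,$$
which again proves the claim.

Consequently, the entries of $\hat P_b$ and $P_b$ differ by less than $\nu/2$. The two rows have the same admissible states, and Lemma A.1(b) applies to $\hat P_b$. Moreover,
$$\hat u-(r_b+\sigma e_b)-m(\hat P_b,\gamma\hat v)\ge w-(4H+\sqrt A)\eta\ge w/2 .$$
Prop. 3.1(ii) now gives $\hat\pi=\hat y/\|\hat y\|_1$ with
$$\|\hat y\|_1\ge B/(2H^2),\qquad\max_a\hat y_a=\hat y_b\le Y .$$

*Step 3: the response errors are small.* Let $f_a$ be the curves of Prop. 3.1 for the true model at $v^*$, and $\hat f_a$ those for the inexact model at $\hat v$. By Step 1 and Lemma A.1(d),
$$|\hat f_a-f_a-\sigma e_a|\le e_a+C\eta\quad\text{on }[0,Y].$$
For each action with $\hat y_a\ne y_a$, put $d_a=|u-f_a(\hat y_a)|$ and $\bar y_a=\max(y_a,\hat y_a)$.

- If $\hat y_a>y_a$, then $f_a(\hat y_a)\le f_a(y_a)\le u$ and $\hat f_a(\hat y_a)=\hat u$. Hence $d_a\le(1+\sigma)e_a+C\eta$.
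- If $\hat y_a<y_a$, then $f_a(\hat y_a)\ge f_a(y_a)=u$ and $\hat f_a(\hat y_a)\le\hat u$. Hence $d_a\le(1-\sigma)e_a+C\eta$.

In both cases,
$$|f_a(y_a)-f_a(\hat y_a)|\le d_a,\qquad f_a(\bar y_a)\ge u-d_a. \tag{6}$$

If $\sigma=0$, then $d_a\le C\eta$. If $\sigma=+1$, the term $e_a$ appears only when $\bar y_a=\hat y_a\le AY\hat\pi(a)$. If $\sigma=-1$, it appears only when $\bar y_a=y_a\le AY\pi^*(a)$. By the definition of $\eta$, all three cases give
$$\bar y_ad_a^2\le C\eta^2 .$$

*Step 4: conclusion.* Prop. 3.1(iii) yields
$$u-[T^{\hat\pi}v^*](s)\le\frac{2H^2}B\sum_{a:\,\hat y_a\ne y_a}|\hat y_a-y_a|\,d_a .$$
A term with $d_a>w/2$ is at most $2\bar y_ad_a^2/w\le C\eta^2$. For a term with $d_a\le w/2$, (6) and Asm. 3.1 allow us to apply Prop. 3.2. That term is at most $C\eta^{\min(p,2)}$ if $\sigma=0$, and at most $C\eta^{2p/(p+1)}$ otherwise. Since $\eta\le1$, inequality (1) completes the proof. ∎

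## B General robust MDPs

### B.1 Proof of Theorem 4.1

Consider $j\ge1$ samples from one row. Hoeffding's inequality and a union bound over the subsets of its support give
$$\Pr\Big(\|\hat P_{sa}-P_{sa}\|_1>\sqrt{2\ell/(\nu j)}\Big)\le(2e^{-\ell})^{1/\nu}\le\frac\delta{2SA}. \tag{7}$$
For fixed counts, $e$ is therefore an error bound with probability at least $1-\delta$.

(i) We have $\|e\|_\infty^2\le C\ell/N$. Apply Thm. 3.1.

(ii) Coverage gives $\pi^*_s(a)e(s,a)^2\le C\ell/n$, so $I(\pi^*)\le C\ell/n$. Apply Thm. 3.1.

(iii) Regard the first transitions as read from independent sample sequences, one for each pair. Apply (7) to all prefixes of length at most $K$. With probability at least $1-1/K$, the function $e_k$ is an error bound in every episode. The complementary event contributes at most $H$ to the expected regret.

Let $(s_k,a_k)$ be the first pair of episode $k$, and let $I_k$ be $I(\pi_k)$ computed with $e_k$. Then
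$$I_k\le\mu_{\min}^{-1}\,\mathbb E\big[e_k(s_k,a_k)^2\mid\text{earlier episodes}\big].$$
Each visit increments the corresponding count, so on every sample path
$$\sum_ke_k(s_k,a_k)^2\le SAH^2\Big(1+\frac{2\ell}{\nu^3}\sum_{j\le K}\frac1j\Big)\le CS\ell^2 .$$
Thm. 3.1 and Hölder's inequality give
$$\mathbb E[\mathrm{Reg}_K]\le H+CK^{1/(p+1)}\Big(\mathbb E\sum_kI_k\Big)^{p/(p+1)},$$
which is the claim. ∎

### B.2 Proof of Theorem 4.2

Here and in Appx. B.3, the constants $c,c'>0$ depend only on $D$, $B$ and $\gamma$.

We use Le Cam's two-point argument in the following form. Suppose that the data distributions of two instances have KL divergence at most $1/2$, and that every policy has loss at least $\varepsilon$ in one of the instances. By Pinsker's inequality, every learner then has loss at least $\varepsilon$ with probability at least $1/4$ in one of them.

*The instances.* State $0$ is absorbing, with one action and zero reward. At state $1$, action $a$ has reward $1$ and stays with probability $\theta_a$. Write $d(t,\theta)$ for the discrepancy between rows with staying probabilities $t$ and $\theta$. Then $v^\pi(0)=0$ and
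$$v^\pi(1)=\frac1{1-\gamma g(\pi)},\qquad g(\pi)=\min\Big\{\sum_a\pi(a)t_a:\ \sum_ad(t_a,\theta_a)\le B\Big\}.$$
Thus $L(\pi)\ge\gamma(g^*-g(\pi))$, where $g^*=\max g$. By the minimax theorem, $g^*$ is the least feasible value of $\max_at_a$. Asm. 3.1 holds with $w=\gamma/3$ whenever $g^*\ge1/3$.

Choose an integer $k$ with $k\,d(1/2,2/3)\ge B$. Let $t_0\in[1/2,2/3)$ solve $k\,d(t_0,2/3)=B$. There are $k$ ordinary actions with $\theta_a=2/3$. One special action has $\theta_a=t_0\pm\Delta$ in instance $\pm$, where $\Delta>0$ is small. Let $\xi$ be the probability that $\pi$ gives to the special action. One sample of that action has KL divergence at most $c'\Delta^2$ between the instances.

Spending the budget equally on the ordinary actions shows that
$$g^\pm(\pi)\le t_0\pm\xi\Delta .$$
In instance $-$, the uniform policy on the ordinary actions attains $t_0$, by Jensen's inequality. It is therefore optimal.

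In instance $+$, we have $g^*=t_0+\zeta$, where $\zeta\in(0,\Delta)$ solves
$$B-k\,d(t_0+\zeta,2/3)=d(t_0+\zeta,t_0+\Delta).$$
The left side is at most $c'\zeta$ and the right side is at least $c(\Delta-\zeta)^p$. Considering separately $\zeta\le\Delta/2$ and $\zeta>\Delta/2$, we get $\zeta\ge c\Delta^p$. Therefore
$$L^-(\pi)\ge c\,\xi\Delta,\qquad L^+(\pi)\ge c\Delta^p-c'\xi\Delta. \tag{8}$$
In particular, every policy has loss $\Omega(\Delta^p)$ in one of the instances.

*Proof of (i).* For $p\le2$, take $\Delta$ to be a small multiple of $N^{-1/2}$ and apply the two-point argument.

For $p>2$, give the special action $\theta_a=2/3\pm\Delta$ instead. Let $x>0$ solve $2(k+1)x^p/p=B$. Lowering every $\theta_a$ by $x$ is feasible, so $g^+(\pi)+g^-(\pi)\le2(2/3-x)$. The optimal values are $2/3-X(\pm\Delta)$, where $X(0)=x$ and
$$kX(t)^p+(X(t)+t)^p=(k+1)x^p .$$
Implicit differentiation gives $X''(0)=-(p-1)k/((k+1)^2x)<0$. Hence
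$$L^+(\pi)+L^-(\pi)\ge\gamma\big(2x-X(\Delta)-X(-\Delta)\big)\ge c\Delta^2 .$$
The same choice of $\Delta$ proves the claim.

*Proof of (ii).* Return to the instances of (8). In instance $+$, the adversary's saddle-point choice is $t_a=t_0+\zeta$ for all $a$. By the Lagrange conditions, $\pi^*(a)$ is proportional to $|\partial_td(t_0+\zeta,\theta_a)|$. This derivative is at least $c$ for ordinary actions and at most $c'\Delta^{p-1}$ for the special one. So $\xi^*\le c'\Delta^{p-1}$.

Provide $\lceil c'n\Delta^{p-1}\rceil$ samples of the special action and $n$ samples of every other pair. Coverage holds in both instances. The total KL divergence is $O(n\Delta^{p+1}+\Delta^2)$. Take $\Delta$ to be a small multiple of $n^{-1/(p+1)}$.

*Proof of (iii).* Take $\Delta=K^{-1/(p+1)}$. Let $Z$ be the sum of the probabilities $\xi$ over all episodes. The regret of an episode is half the loss of its policy. The expected number of plays of the special action is at most $H\,\mathbb E^-Z$. By the chain rule, the KL divergence between the two interaction laws is at most $c'\Delta^2\,\mathbb E^-Z$.

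Fix a small constant $\epsilon>0$. If $\mathbb E^-Z\ge\epsilon K\Delta^{p-1}$, then (8) gives regret $\Omega(K\Delta^p)$ in instance $-$.

Otherwise the KL divergence is at most $c'\epsilon$. By Markov's and Pinsker's inequalities, the event $Z\le4\epsilon K\Delta^{p-1}$ then has probability at least $1/2$ in instance $+$. On this event, (8) gives regret $\Omega(K\Delta^p)$. Regret is always nonnegative, and $K\Delta^p=K^{1/(p+1)}$. ∎

### B.3 Proof of Proposition 4.1

For the claims on loss and regret, it suffices to establish (8) with $p=1$. The arguments of Appx. B.2 then apply unchanged.

Let $t(\theta)<\theta$ solve $d(t,\theta)=B$, with $B$ small enough that $t_0:=t(2/3)\ge1/2$. The function $d$ is convex in each argument and vanishes on the diagonal. So $\partial_td<0<\partial_\theta d$ at $(t_0,2/3)$, and $t'(2/3)>0$. Put $t^\pm=t(2/3\pm\Delta)$.

(i) Use one ordinary action with $\theta=2/3$ and a special action with $\theta=2/3\pm\Delta$. With separate budgets, $g^\pm(\pi)=t_0+\xi(t^\pm-t_0)$. This gives (8) with $p=1$.

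(ii) For $\ell_1$, the derivation of (8) is valid as written with $p=1$. An $\ell_\infty$ ball is $(s,a)$-rectangular, so the instance in (i) applies.

(iii) Give the special action $\theta=2/3\pm\Delta$ and reward $1-\gamma t_0$. Add one action with $\theta=0$ and reward $1$. The adversary spends its whole budget on the special action, so
$$v^\pi(1)=1+\frac{\gamma\xi(t^\pm-t_0)}{1-\gamma\xi t^\pm}.$$
This again gives (8) with $p=1$.

For value estimation, take only the $k$ ordinary actions of Appx. B.2, all with $\theta=2/3\pm\Delta$. Then $g^*=t^\pm$, computed with budget $B/k$. The optimal values differ by $\Omega(\Delta)$, while the KL divergence is $O(N\Delta^2)$. Take $\Delta$ to be a small multiple of $N^{-1/2}$. ∎

## C R² MDPs

For a model with optimal value $v^*$, define
$$\tau=\alpha+\gamma\beta\kappa(v^*),\qquad z(s,a)=r(s,a)+\gamma\langle P_{sa},v^*\rangle-v^*(s).$$
Suppose that $\tau>0$. By the Cauchy–Schwarz inequality, the optimality equation at $s$ is equivalent to $\|z(s,\cdot)_+\|_2=\tau$. The greedy policy is proportional to $z(s,\cdot)_+$ (see also [8]).

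### C.1 Proof of Theorem 5.1(i)

Here $O(\cdot)$ hides absolute constants, and $O_*(\cdot)$ hides polynomials in $S$, $A$, $h$ and $1/(\alpha+\beta h)$. Let $\iota=\ell/N$ and $\Lambda=\operatorname{sp}(v^*)$. Note that $h\ge2/3$.

By (7) with $\nu=1/S$ and by Bernstein's inequality, with probability at least $1-\delta$ every pair satisfies
$$\|\hat P_{sa}-P_{sa}\|_1\le\vartheta:=\sqrt{2S\iota},\qquad|\langle\hat P_{sa}-P_{sa},v^*\rangle|\le\sqrt{2\iota\operatorname{Var}_{P_{sa}}(v^*)}+\Lambda\iota. \tag{9}$$
We work on this event. The threshold $N_0$ is chosen so that $8h\vartheta\le1$ and so that the $O_*$ terms below can be absorbed.

*Step 1: span contraction.* A perturbation removes mass at most $\sqrt S\beta/2$ from a row. Any two perturbed rows therefore share mass at least $S\beta-\sqrt S\beta\ge S\beta/2$. So $T$ contracts the span by the factor
$$\gamma(1-S\beta/2)\le1-\frac1{4h}.$$
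Since $T0\in[-1,1]^S$, we get $\Lambda\le8h$. Also $\operatorname{sp}(v)/\sqrt2\le\kappa(v)\le\sqrt S\operatorname{sp}(v)$. Hence
$$\tau\ge\alpha+\frac{\beta\Lambda}3,\qquad\Lambda\le\frac{8h\,\tau}{\alpha+\beta h}. \tag{10}$$

Replacing $P$ by $\hat P$ raises the contraction factor by at most $\vartheta$. Moreover, $\hat T(v+c\mathbf 1)=\hat Tv+\gamma c\mathbf 1$. So $\hat T$ has a unique fixed point $\hat v$. If $\Lambda=0$, then $\hat T^\pi v^*=T^\pi v^*$ for all $\pi$, and $\hat\pi$ is optimal. Assume from now on that $\Lambda>0$.

*Step 2: a crude bound.* Let $E=\hat v-v^*$ and $\epsilon=\gamma(\hat P-P)\hat v$. The vector $\hat v$ is the optimal value for the kernel $P$ and the reward $r+\epsilon$. Therefore
$$\|E\|_\infty\le H\|\epsilon\|_\infty,\qquad\operatorname{sp}(E)\le8h\|\epsilon\|_\infty,\qquad\|\epsilon\|_\infty\le\tfrac\vartheta2\big(\Lambda+\operatorname{sp}(E)\big).$$
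These give $\operatorname{sp}(E)\le8h\vartheta\Lambda$ and $\|\epsilon\|_\infty\le\vartheta\Lambda$. Since $(\hat z-z)(s,a)=\epsilon(s,a)+\gamma\langle P_{sa},E\rangle-E(s)$,
$$\|\hat z-z\|_\infty\le2\|\epsilon\|_\infty+\operatorname{sp}(E)=O_*(\Lambda\sqrt\iota). \tag{11}$$
By (10), we also have $|\hat\tau-\tau|\le\beta\kappa(E)=O_*(\tau\sqrt\iota)\le\tau/2$.

*Step 3: the greedy error is quadratic.* Fix a state and write $z,\hat z$ for the vectors at that state. Then
$$\|\hat z_+\|_1\,[v^*-T^{\hat\pi}v^*](s)=\|z_+\|_2\|\hat z_+\|_2-\langle\hat z_+,z\rangle\le\tfrac12\|z_+\|_2^2+\tfrac12\|\hat z_+\|_2^2-\langle\hat z_+,z\rangle .$$
The right side is the Bregman divergence of the 1-smooth function $\frac12\|z_+\|_2^2$. It is therefore at most $\frac12\|z-\hat z\|_2^2$. Use $\|\hat z_+\|_1\ge\hat\tau$, and then exchange the two models, to obtain
$$0\le v^*-T^{\hat\pi}v^*\le\frac{A\|\hat z-z\|_\infty^2}{2\hat\tau},\qquad0\le\hat v-\hat T^{\pi^*}\hat v\le\frac{A\|\hat z-z\|_\infty^2}{2\tau}. \tag{12}$$

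*Step 4: a sharp bound on $E$.* Let $g=\nabla\kappa(v^*)$, a unit vector with zero sum. The worst-case kernel of $\pi^*$ has rows
$$Q_s=\sum_a\pi^*_s(a)P_{sa}-\beta\|\pi^*_s\|_2\,g .$$
We have $0\le\kappa(\hat v)-\kappa(v^*)-\langle g,E\rangle\le\kappa(E)^2/(2\kappa(v^*))$. By (10) and (11), this remainder, the vector $(\hat P-P)E$, and the second bound in (12) are all $O_*(\Lambda\iota)$. Subtracting $v^*=T^{\pi^*}v^*$ from $\hat T^{\pi^*}\hat v$ therefore gives
$$E=\zeta+\gamma QE+O_*(\Lambda\iota),\qquad\zeta(s)=\gamma\sum_a\pi^*_s(a)\langle\hat P_{sa}-P_{sa},v^*\rangle .$$
Iterate this identity $J=\lceil4h\rceil$ times. By Step 1, $(\gamma Q)^J$ at least halves the span, so
$$\operatorname{sp}(E)\le4\Big\|\sum_{t<J}Q^t|\zeta|\Big\|_\infty+O_*(\Lambda\iota). \tag{13}$$

Let $W(s)=\sum_a\pi^*_s(a)\operatorname{Var}_{P_{sa}}(v^*)$. By (9) and Jensen's inequality, $|\zeta|\le\sqrt{2\iota W}+\Lambda\iota$.

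Put $f=v^*-\min v^*$. The entries of $v^*-\gamma Qv^*$ lie in $[-1,1]$, and $\|v^*\|_\infty\le H$. Hence $|f-Qf|\le2$. With squares taken entrywise,
$$W\le Q(f^2)-(Qf)^2+\sqrt S\beta\Lambda^2\le Q(f^2)-f^2+4\Lambda+\sqrt S\beta\Lambda^2 .$$
The first inequality holds because $Q_s$ is within $\sqrt S\beta$ of $\sum_a\pi^*_s(a)P_{sa}$ in $\ell_1$. Telescoping, and using $\Lambda\le8h$ and $S\beta h\le1$, gives $\sum_{t<J}Q^tW=O(h\Lambda)$. By the Cauchy–Schwarz inequality, $\sum_{t<J}Q^t\sqrt W=O(h\sqrt\Lambda)$. Thus (13) and (9) give
$$\operatorname{sp}(E)=O(h\sqrt{\Lambda\iota})+O_*(\Lambda\iota),\qquad\|\epsilon\|_\infty=O(\Lambda\sqrt\iota)+O_*(\Lambda\iota).$$

Since $\Lambda\le8h$, inequality (11) now yields $\|\hat z-z\|_\infty=O(h\sqrt{\Lambda\iota})$ for $N\ge N_0\ell$. Combining (1), (12) and (10),
$$L(\hat\pi)=O\Big(\frac{AHh^2\Lambda\iota}\tau\Big)=O\Big(\frac{AHh^3\iota}{\alpha+\beta h}\Big).\qquad∎$$

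### C.2 Proof of Theorem 5.1(ii)

*The instances.* Set
$$\lambda=1/h,\qquad\gamma'=\gamma(1-S\beta)\ge1-\lambda,\qquad k=\lfloor(A-1)/2\rfloor,\qquad\eta=c/\sqrt{hN},$$
where $c$ is a small absolute constant. For large $N$ we have $\eta\le\lambda/2$. Each row of $P$ is $\beta\mathbf 1+(1-S\beta)P'_{sa}$, where $P'$ is defined in instance $\pm$ as follows.

- At $s_0$, one action stays, $k$ actions lead to $s_1$, and $k$ actions lead to $s_2$. All other states have one action.
- State $s_1$ moves to $s_3$ with probability $\lambda\pm\eta$, moves to $s_0$ with probability $2\lambda\mp\eta$, and otherwise stays. State $s_2$ does the same with the signs reversed.
- State $s_3$ moves to $s_0$ with probability $\lambda$ and otherwise stays.
- Any remaining state moves to $s_0$.

The KL divergence between the data distributions is $O(N\eta^2/\lambda)$, which is at most $1/2$ for small $c$.

We choose the rewards so that the optimal value is explicit. Let
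$$\Lambda=\frac h{10},\qquad\Delta=\frac{\gamma'^2\eta\Lambda}{1-\gamma'(1-3\lambda)}=\Theta\big(\sqrt{h^3/N}\big).$$
Define $f(s_1)=\pm\Delta/\gamma'$, $f(s_2)=\mp\Delta/\gamma'$, $f(s_3)=\Lambda$, and $f=0$ elsewhere. The number $\tau=\alpha+\gamma\beta\kappa(f)$ is the same in both instances. For $N\ge N_0$ we have $\Delta/\gamma'\le\Lambda$. Hence $\tau=\Theta(\alpha+\beta h)$ and $\tau\le1/2$. We may also assume $\Delta\le\tau/(kh)$. Put $z_0=\sqrt{\tau^2-k\Delta^2}$.

At states with one action, set $r=\frac12+f-\gamma'P'f$. By the choice of $\Delta$, this equals $\frac12-\gamma'/10$ at both $s_1$ and $s_2$. At $s_0$, staying pays $\frac12-\tau+z_0$ and every other action pays $\frac12-\tau$. All rewards lie in $[0,1]$ and agree in the two instances.

Let $v=f+b\mathbf 1$, where $(1-\gamma)b=\frac12-\tau+\gamma\beta\sum_sf(s)$. At states with one action, the advantage $z$ computed from $v$ equals $\tau$. At $s_0$, the advantages of the three kinds of action are $z_0$, $\pm\Delta$ and $\mp\Delta$. So $\|z(s,\cdot)_+\|_2=\tau$ at every state, and $v=v^*$.

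*The cost of one decision.* Fix a policy $\pi$. Let $\xi$ be the total probability of the $2k$ moving actions at $s_0$, and let $G^\pm=[v^*-T^\pi v^*](s_0)$. The terms in $\pm\Delta$ cancel in the sum, so
$$G^++G^-=2\big(\tau\|\pi_{s_0}\|_2-(1-\xi)z_0\big)\ge\max\Big\{\sqrt2\,\xi\Delta,\ (1-\xi)\frac{k\Delta^2}\tau\Big\}. \tag{14}$$
The first bound follows from the Cauchy–Schwarz inequality, using $\|\pi_{s_0}\|_2^2\ge(1-\xi)^2+\xi^2/(2k)$ and $\tau^2=z_0^2+k\Delta^2$. The second uses $\|\pi_{s_0}\|_2\ge1-\xi$ and $\tau-z_0\ge k\Delta^2/(2\tau)$.

*The number of decisions.* In either instance, take a perturbed model that attains $T^\pi v^*$. Let $\rho$ be the expected discounted number of visits to $s_0$ in this model, under $\pi$ and starting from $s_0$. The robust value of $\pi$ is at most its value in this model, so $L^\pm(\pi)\ge\rho\,G^\pm$.

The perturbed kernel dominates $(1-S\beta)P'$. The chain therefore leaves $s_0$ with probability at most $\xi+\lambda$. It enters $s_0$ from any other state with probability at least $\lambda/2$. Thus
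$$\rho\ge\gamma(1-\xi-\lambda)\rho+\tfrac{\gamma\lambda}2(H-\rho),\qquad\text{so}\qquad\rho\ge\frac H{4(3+h\xi)} .$$

Use the second bound in (14) if $\xi\le1/h$, and the first otherwise. Since $\Delta\le\tau/(kh)$,
$$L^+(\pi)+L^-(\pi)=\Omega\Big(H\min\Big\{\frac{k\Delta^2}\tau,\frac\Delta h\Big\}\Big)=\Omega\Big(\frac{AHh^3}{(\alpha+\beta h)N}\Big).$$
The two-point argument of Appx. B.2 completes the proof. ∎
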